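# THE EXACT COST OF COMPUTATION FOR VARIABLE SELECTION IN MISSPECIFIED HIGH-DIMENSIONAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

A Gibbs posterior built from the classification error predicts as well as the best rule that uses $k$ out of $K\gg n$ variables, with no model for the response. We determine how much of this performance can be kept in polynomial time. For $k\ll n\ll k^2$, and under a planted clique conjecture, the best attainable risk equals the value of a variational problem in four scalar variables. The equality is exact, holds at every level of misspecification and for general data mining losses, and is attained in nearly linear time. If the best sparse rule has error $\varepsilon$, the value has order $\sqrt\varepsilon$ when one variable has a bounded conditional density. It has order $\varepsilon2^T/T$, with $T=\{2\log_2(1/\varepsilon)\}^{1/2}$, when that density is smooth. For statistical query procedures the formula holds without any conjecture, and a second exact formula covers $k^2\ll n\ll k^3$.

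**1. Introduction.** We observe $n$ i.i.d. copies $D^n$ of $(y,x)$, where $y\in\{0,1\}$ and $x=(x_1,\tilde x)$ has $K\gg n$ components. The aim is to predict a new $y$ about as well as the best sparse rule $I[x_1+\tilde x^T\tilde\beta>0]$. No probability model for $y$ given $x$ is assumed.

Jiang and Tanner (2008) showed that a likelihood-based posterior can miss this aim. They proved that a Gibbs posterior with variable selection reaches it, even when the number $k$ of relevant variables is nearly $n$. Their only distributional conditions are that $x$ is bounded and that $x_1$ has a bounded conditional density. They also proposed a Markov chain for simulating the posterior.

*A problem with the Gibbs posterior.* The guarantee concerns an exact draw, whereas a user has the output of a chain stopped after a feasible number of steps. The following example suggests that the two can be far apart.

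*An example.* Let $y$ be a fair coin, and let $x_1$ be independent and uniform on $(-0.005,0.005)$. Let a latent score $\xi$ equal $0.005(2y-1)$ with probability $100/101$, and $-0.5(2y-1)$ otherwise. The rule $I[x_1+\xi>0]$ has error below 1%. Let $\tilde x$ consist of about $n^2$ conditionally independent signs. Of these, $n^{0.9}$ have a small multiple of $\xi$ as their mean, and the rest are fair. A rescaled sum of the relevant signs reproduces $\xi$, so the Gibbs posterior also has limiting error below 1%.

However, $E(\xi|x_1,y)=0$, and no variable is correlated with any function of $(x_1,y)$. We will see that, under a planted clique conjecture, no polynomial-time procedure improves on coin tossing in examples of this kind.

The main result of this paper is that, for $k\ll n\ll k^2$, such cancellation is the *only* obstacle. Every distribution with this cancellation yields a hard problem, and one fast procedure does as well as these distributions allow.

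Earlier work gives bounds of other kinds. Write $\varepsilon$ for the error of the best linear rule. Error $O(\varepsilon)$ is attainable in polynomial time when the whole vector $x$ is isotropic and log-concave [Awasthi, Balcan and Long (2017)]. Under a one-dimensional density bound, convex losses give about $\sqrt\varepsilon$ [Frei, Cao and Gu (2021)]. Lower bounds are known for convex losses [Ben-David et al. (2012)] and, conditionally, for all efficient procedures under unrestricted distributions [Daniely (2016)]. Tradeoffs between time and sample size appear in Berthet and Rigollet (2013), Daniely, Linial and Shalev-Shwartz (2013), Brennan and Bresler (2020) and Buhai, Ding and Tiegel (2024). These results do not identify the best attainable risk in the present problem. Our answer resembles in form that of Raghavendra (2008) for constraint satisfaction, where every limitation of one relaxation becomes a limitation of all algorithms.

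Section 2 defines the risk attainable with limited computation, and Section 3 introduces the variational problem. Section 4 describes the procedure. The results are stated in Section 5 and proved, for more general risk functions, in Section 6.

**2. Risk minimization with limited computation.** Fix $0<a<1$, $\alpha\ge2$ and $B>0$, and put $k=\lfloor n^a\rfloor$ and $K=\lceil n^\alpha\rceil$. Let $\mathcal F$ be a nonempty, convex, weakly closed set of densities on $[-1,1]$, all bounded by a constant $S$. Let $\mathcal P_n(\varepsilon)$ consist of the distributions of $(y,x)$ that satisfy three conditions.

(P1) $|x_j|\le1$ for all $j$.

(P2) The conditional density of $x_1$ given $\tilde x$ belongs to $\mathcal F$.

(P3) Some $\tilde\beta$ with $|\tilde\beta|_0\le k$, $|\tilde\beta|_1\le\sqrt k$, $|\tilde\beta|_\infty\le B$ and $|\tilde x^T\tilde\beta|\le B$ almost surely has
$$P\{y\ne I[x_1+\tilde x^T\tilde\beta>0]\}\le\varepsilon .$$

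Proposition 3(i) of Jiang and Tanner (2008) applies to their set $H_b$ with $\delta_n=(k/n)^{1/2}\log n$. It shows that their Gibbs posterior has expected error at most $\varepsilon+O(\delta_n)$ along any sequence of such distributions.

A *polynomial-time procedure* is a randomized algorithm that takes $D^n$ and a new $x$ and returns a decision $\hat A$ in time polynomial in $n$. It need not use a linear rule. Define
$$\mathcal R(\varepsilon)=\inf_{\hat A}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n(\varepsilon)}P(y\ne\hat A),$$
where the infimum is over these procedures and the probability includes the data and the randomization.

A *statistical query procedure* [Kearns (1998)] instead asks, adaptively, for the expectations of polynomially many functions $q(y,x)\in[-1,1]$. Each answer may be wrong by up to $n^{-1/2}$, and computing time is unrestricted. Define $\mathcal R_{\rm SQ}(\varepsilon)$ in the same way, taking also the worst case over admissible answers.

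Lower bounds on $\mathcal R$ need a hardness assumption. Our main one is the partite bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3), of which we use the following case.

(PC) Let $M,\kappa,L,N$ grow polynomially in $n$, with $\kappa\le M^{1/2-c}$ and $L\le N^{1-c}$ for some $c>0$. A binary matrix has $M$ rows and $L$ blocks of $N$ columns. Under the null hypothesis its entries are independent and fair. Under the alternative, $\kappa$ rows and one column in each block are chosen uniformly, and the entries where they meet are set to 1. No polynomial-time test has both error probabilities tending to zero.

Proposition 4 alone uses the noisy parity conjecture [see Alekhnovich (2003) and Feldman, Perkins and Vempala (2018)].

(X) Fix $t\ge3$ and $c>0$. We see at most $N^{t/2-c}$ independent pairs $(I,\chi)$, where $I$ is a uniform $t$-subset of $\{1,\dots,N\}$. Under the null hypothesis $\chi$ is a fair sign. Under the alternative $\chi=\prod_{j\in I}e_j$, reversed with probability $1/4$, for one uniform $e\in\{\pm1\}^N$. No polynomial-time test has both error probabilities tending to zero.

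Both conjectures are taken in nonuniform form, so a test may use advice of polynomial length. This serves only to supply draws from a fixed distribution, independent of the input. Real numbers are kept to polynomially many digits, and the resulting negligible errors are ignored.

**3. The critical question and two scenarios.** We ask how large $\mathcal R(\varepsilon)$ is, given that unlimited computation achieves $\varepsilon$. The answer uses the following notion.

Let $m\ge1$. A distribution $Q$ of $(z,\xi,x_1,y)$, with $z\in\Re^m$ and $|\xi|\le B$, is *$m$-balanced* if the density of $x_1$ given $(z,\xi)$ belongs to $\mathcal F$ and
$$E(\xi^j|z,x_1,y)=z_j,\qquad j=1,\dots,m. \tag{1}$$
Here $\xi$ represents the score $\tilde x^T\tilde\beta$ of a good rule, and $z$ represents what a procedure has learned about it. Let $r(Q)$ be the Bayes error for predicting $y$ from $(z,x_1)$. Define
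$$V_m(\varepsilon)=\sup\bigl\{r(Q):\ Q\text{ is }m\text{-balanced},\ Q\{y\ne I[x_1+\xi>0]\}\le\varepsilon\bigr\}.$$
This quantity involves none of $n$, $k$ and $K$. We will evaluate it in two scenarios.

In *Scenario* I, $\mathcal F$ contains all densities bounded by $S\ge1$. This is the condition of Jiang and Tanner.

In *Scenario* II, $\mathcal F$ contains the densities whose logarithm is $\Lambda$-Lipschitz on $[-1,1]$. The case $\Lambda=0$ describes a uniformly randomized dose or price.

**4. A sequential Gibbs posterior.** The procedure forecasts the pair $(x_1,y)$ from $\tilde x$. It keeps a Gibbs posterior over the variables that could expose an error in the forecast.

This is a form of multicalibration [Hébert-Johnson et al. (2018)]. Gopalan et al. (2022) showed that multicalibration suffices for convex losses and can fail for nonconvex ones. Our construction follows Gupta et al. (2022) and Noarov et al. (2023), with an inner averaging step of the kind used by Zhang et al. (2025). What is new is the exact risk and its optimality.

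4.1. *Forecasts and checks.* Cut $[-1,1]$ into $d=\lceil\log\log n\rceil$ equal cells. The *outcome* $o\in\mathcal O$ consists of $y$ and the cell of $x_1$. A forecast is a probability vector $p$ on $\mathcal O$. Let $\bar p$ be $p$ with each entry rounded down to a multiple of $1/(d|\mathcal O|)$, so that $|p-\bar p|_1\le1/d$.

A *check* $\gamma$ consists of a sign, a monomial $\phi(\tilde x)$ of degree between $0$ and $m$, a possible value $b$ of $\bar p$, and an outcome $o'$. Put
$$g_\gamma(\tilde x,p,o)=\pm\phi(\tilde x)\,I[\bar p=b]\,\{I[o=o']-p(o')\}.$$
There are $n^{o(1)}$ pairs $(b,o')$, and hence at most $n^{o(1)}K^m$ checks.

4.2. *The procedure of order $m$.* Let $\psi=n^{-1/2}$. For $i=1,\dots,n$:

(Step 1) Form $\omega_i(\gamma)\propto\exp\{\psi\sum_{i'<i}G_{i'}(\gamma)\}$, and put $g_i=\sum_\gamma\omega_i(\gamma)g_\gamma$.

(Step 2) For any $\tilde x$, define forecasts $p_{il}=p_{il}(\cdot|\tilde x)$, $l=1,\dots,n$, by
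$$p_{il}(o|\tilde x)\propto\exp\Bigl\{\psi\sum_{l'<l}g_i(\tilde x,p_{il'},o)\Bigr\}.$$

(Step 3) Let $G_i(\gamma)$ be the value of $n^{-1}\sum_lg_\gamma(\tilde x,p_{il},o)$ at the $i$th observation.

For a new $x$, draw $(i,l)$ uniformly and put $\hat p=p_{il}(\cdot|\tilde x)$. Return the Bayes decision for the cell of $x_1$, computed from the rounded version of $\hat p$.

The total time is $n^{1+o(1)}K^m$. For $m=1$ this is nearly linear in the size of the data. The procedure does not use $\varepsilon$, $B$ or $\mathcal F$.

**5. Results on risk performance.** Throughout this section $\varepsilon>0$.

PROPOSITION 1 (Attainable risk). *If $ma<1$, the procedure of order $m$ satisfies*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n(\varepsilon)}P(y\ne\hat A)\le V_m(\varepsilon).$$
*A statistical query version satisfies the same bound.*

The next proposition is the main result.

PROPOSITION 2 (Exact risk). (i) *Assume (PC), and let $1/2<a<1$. Then*
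$$\mathcal R(\varepsilon)=V_1(\varepsilon).$$

(ii) *Let $m\in\{1,2\}$ and $1/(m+1)<a<1/m$. Then, without any conjecture, $\mathcal R_{\rm SQ}(\varepsilon)=V_m(\varepsilon)$.*

PROPOSITION 3 (Size of the exact risk). *Let $B\le1/2$ and $m\in\{1,2\}$.*

(i) *(Scenario* I.*) For $\varepsilon<2SB$,*
$$\min\bigl\{\tfrac12,\sqrt{SB\varepsilon/2}\bigr\}\le V_m(\varepsilon)\le\varepsilon+\sqrt{2SB\varepsilon}.$$

(ii) *(Scenario* II.*) Put $T=\{(2/m)\log_2(1/\varepsilon)\}^{1/2}$. There are $c,C>0$, depending only on $\Lambda$ and $B$, such that for $T\ge3$,*
$$c\,\varepsilon\,\frac{2^T}{T}\le V_m(\varepsilon)\le C\,\varepsilon\,\frac{2^T}{T}.$$

Suppose (PC) holds and $a>1/2$. Under the conditions of Jiang and Tanner, feasible procedures are then held to the order $\sqrt\varepsilon$ familiar from convex losses. Smoothness in the single variable $x_1$ reduces this to $\varepsilon^{1-o(1)}$, but never to a constant multiple of $\varepsilon$. The boundary $a=1/2$ is a real transition: in Scenario II the ratio $V_1(\varepsilon)/V_2(\varepsilon)$ tends to infinity as $\varepsilon\to0$.

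For sparser problems we obtain the order of the largest excess risk.

PROPOSITION 4 (All levels of sparsity). *Assume (X). Let $B\le1$, and let $\mathcal F$ contain the uniform density. There is an absolute constant $C$ such that, for all $0<a<1$,*
$$Ba/20\le\sup_{\varepsilon>0}\{\mathcal R(\varepsilon)-\varepsilon\}\le CSBa.$$

Thus the excess risk $(k/n)^{1/2}\log n$ of the Gibbs posterior becomes one of order $\log k/\log n$ in polynomial time.

**6. Proofs and results for more general risk functions.** We prove Propositions 1 and 2 in a wider setting. Let $y$ and the decision $A$ take values in finite sets, with loss $\rho(y,A)\in[0,1]$. Let the benchmark have a Borel loss $\ell(s,x_1,y)\in[0,1]$ that is continuous off $\{x_1+s=0\}$.

Replace the error in (P3) by $E\ell(\tilde x^T\tilde\beta,x_1,y)$, and the constraint in $V_m$ by $E\ell(\xi,x_1,y)\le\varepsilon$. Measure $\hat A$ and $r(Q)$ by $\rho$. The choice $\ell=\rho(y,I[x_1+s>0])$ covers all profit-and-loss matrices after rescaling.

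For Proposition 2 we require that some $m$-balanced $Q$ has $E\ell<\varepsilon$. For classification, take $\xi=0$ and $y=I[x_1>0]$.

Write $v=(x_1,y)$. By the separation theorem, a probability measure $\mu$ belongs to $\mathcal F$ if and only if
$$\int h\,d\mu\le\sup_{f\in\mathcal F}\int hf \tag{2}$$
for all $h$ in a countable dense subset of $C[-1,1]$. In particular, $\mathcal F$ is closed under mixing.

Mixtures of balanced distributions are therefore balanced. Since $r$ is concave, $V_m$ is concave, and hence continuous at the values of $\varepsilon$ considered. To prove a lower bound $V_m(\varepsilon)$, it suffices to prove the lower bound $r(Q)$ for each balanced $Q$ with $E\ell<\varepsilon$.

6.1. *The attainable risk.* We use the exponential weights inequality [cf. Freund and Schapire (1997)].

LEMMA 1. *Let $h_1,\dots,h_n\in[-1,1]^M$ and $w_i(j)\propto\exp\{n^{-1/2}\sum_{i'<i}h_{i'}(j)\}$. Then*
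$$\max_j\frac1n\sum_ih_i(j)\le\frac1n\sum_iw_i^Th_i+\frac{\log M+1/2}{\sqrt n}.$$

PROOF. Hoeffding's lemma gives $\log\sum_jw_i(j)e^{\psi h_i(j)}\le\psi w_i^Th_i+\psi^2/2$. The left sides add up to $\log\{M^{-1}\sum_j\exp(\psi\sum_ih_i(j))\}$. Keep the largest term. $\square$

PROOF OF PROPOSITION 1. For every forecast $p$ we have $\sum_op(o)g_i(\tilde x,p,o)=0$. Lemma 1 applied to Step 2 therefore gives, whatever the $i$th observation is,
$$\sum_\gamma\omega_i(\gamma)G_i(\gamma)\le(\log|\mathcal O|+1/2)/\sqrt n.$$
Lemma 1 applied to Step 1 then gives $\max_\gamma n^{-1}\sum_iG_i(\gamma)=O(n^{-1/2}\log n)$.

The function $p_{il}$ depends only on the first $i-1$ observations. Taking expectations, we obtain for a new observation
$$Eg_\gamma(\tilde x,\hat p,o)\le O(n^{-1/2}\log n)$$
for every $\gamma$. In the query version, $G_i(\gamma)$ is the reported expectation of the function in Step 3, clipped to $[-1,1]$. This adds at most $2n^{-1/2}$ to the bound.

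Put $\xi=\tilde x^T\tilde\beta$ with $\tilde\beta$ from (P3), and let $\bar p$ be the rounding of $\hat p$. The power $\xi^j$ is a combination of monomials whose coefficients have absolute sum at most $k^{j/2}$. Hence, for $0\le j\le m$,
$$\sum_{b,o'}\bigl|E\,\xi^jI[\bar p=b]\{I[o=o']-\hat p(o')\}\bigr|\le n^{(ma-1)/2+o(1)}\to0. \tag{3}$$

Regard $\hat p$ as a distribution of $v$ by placing its mass at the cell midpoints. The distributions of $v$ form a compact space under the bounded Lipschitz metric. For such a distribution $p$, let $\mathcal B(p)$ be the Bayes risk for deciding from $x_1$. It is the infimum of the risks of continuous randomized rules, so it is upper semicontinuous in $p$. By (3) with $j=0$,
$$E\rho(y,\hat A)\le E\mathcal B(\hat p)+1/d+o(1). \tag{4}$$

Take any sequence $P_n\in\mathcal P_n(\varepsilon)$. Pass to a subsequence along which the risk tends to its upper limit and $(\hat p,\xi,v)$ converges in distribution, to $(p,\xi,v)$ say. By (4), that upper limit is at most $E\mathcal B(p)$. It remains to extract a balanced distribution from the limit.

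Let $\Phi(p)$ and $h(v)$ be Lipschitz functions. Up to $O(1/d)$, $\Phi(\hat p)$ is a function of $\bar p$ and $h(v)$ is a function of $o$. So (3) yields in the limit
$$E\{\xi^j\Phi(p)h(v)\}=E\Bigl\{\xi^j\Phi(p)\int h\,dp\Bigr\},\qquad 0\le j\le m.$$
For $j=0$, this says that $v$ given $p$ has distribution $p$. For $j\ge1$, put $z_j=E(\xi^j|p)$. The right side then equals $E\{z_j\Phi(p)h(v)\}$. Thus $E(\xi^j|p,v)=z_j$, which implies (1).

Next, $\hat p$ and $\xi$ depend on the new observation only through $\tilde x$. By (P2), for continuous $h$ and continuous $\Phi\ge0$,
$$E\{\Phi(\hat p,\xi)h(x_1)\}\le E\Phi(\hat p,\xi)\,\sup_{f\in\mathcal F}\int hf.$$
This passes to the limit. By (2), the distribution of $x_1$ given $(p,\xi)$ lies in $\mathcal F$, and so does its distribution given $(z,\xi)$. In particular $x_1+\xi\ne0$ almost surely, so the bound $E\ell\le\varepsilon$ also passes to the limit.

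The distribution $Q$ of $(z,\xi,v)$ is therefore admissible in the definition of $V_m(\varepsilon)$. Since $z$ is a function of $p$, and $v$ given $p$ has distribution $p$, every rule based on $(z,x_1)$ has risk at least $E\mathcal B(p)$. Hence $E\mathcal B(p)\le r(Q)\le V_m(\varepsilon)$. $\square$

6.2. *Every balanced distribution is hard.*

LEMMA 2. *Assume (PC) or (X). Suppose a polynomial-time map turns the input of that testing problem into $(n+1)\lceil\log n\rceil$ observations. Suppose that, up to $o(1)$ in total variation, these are i.i.d. from $P_0$ under the null hypothesis, and i.i.d. from a member of $\mathcal P_n(\varepsilon)$ under the alternative, given the planted object. If every rule has risk at least $r$ under $P_0$, then $\mathcal R(\varepsilon)\ge r$.*

PROOF. Suppose a procedure has worst-case risk at most $r-2c$ for all large $n$, where $c>0$. Split the observations into $\lceil\log n\rceil$ batches. In each batch, train on $n$ observations and record the loss on the last. By Hoeffding's inequality, comparing the average loss with $r-c$ is a test whose two errors tend to zero. $\square$

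The reduction below uses the Gaussian conversion of Ma and Wu (2015) and the rotation method of Brennan and Bresler (2020). Its new feature is that the responses are drawn first, and the rotation matrix is then drawn from the conditional distribution of the score given the responses. Condition (1) is what keeps the norm of this matrix small.

PROOF OF PROPOSITION 2(i). The upper bound is Proposition 1. For the lower bound, fix a 1-balanced $Q$ with $E\ell<\varepsilon$. Put $\zeta=(\xi-z)/(2B)$, so that $|\zeta|\le1$ and $E(\zeta|z,v)=0$. Choose $a'\in(1/2,a)$ and put
$$N=\lceil n^{a'}\rceil,\qquad\mu=1/\log n,\qquad\theta=\mu/(8\sqrt N).$$

*The target distributions.* For $J\subset\{3,\dots,K\}$, define $P_J$ by drawing $(z,\xi,v)$ from $Q$ and setting
$$x_2=z/B,\qquad x_j=\operatorname{sign}\{\theta\zeta I[j\in J]+Z_j\}\quad(j\ge3), \tag{5}$$
where the $Z_j$ are independent $N(0,1)$. Under $P_\varnothing$, every rule has risk at least $r(Q)$.

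Let $|J|=k-1$ and $\theta'=\theta\sqrt{2/\pi}$. Take
$$\beta_2=(1-\mu)B,\qquad\beta_j=\frac{2B(1-\mu)}{(k-1)\theta'}\quad(j\in J),$$
with all other coefficients zero. For large $n$, the three norm bounds in (P3) hold, because $1/\theta=o(\sqrt k)$.

For $j\in J$, the conditional mean of $x_j$ is $\theta'\zeta+O(\theta^3)$. Hoeffding's inequality gives
$$P_J\{|\tilde x^T\tilde\beta-(1-\mu)\xi|>\mu B\}\le2\exp(-ck\theta^2\mu^2).$$
This is *negligible*, by which we mean smaller than every power of $1/n$.

Replace $\tilde x$ by $0$ on the negligible event $|\tilde x^T\tilde\beta|>B$. Condition (P2) holds because $\tilde x$ is a function of $(z,\xi)$ and independent noise. Also $\tilde x^T\tilde\beta\to\xi$ in probability, so the benchmark risk tends to $E\ell<\varepsilon$. Thus $P_J$ is at negligible distance from a member of $\mathcal P_n(\varepsilon)$.

*Gaussian conversion.* Take (PC) with $M=K-2$, $\kappa=k-1$, block size $N$ and $L=\lceil(n+1)\lceil\log n\rceil/N\rceil$. Its conditions hold since $\alpha>2a$ and $a'>1/2$.

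Let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each entry 1 by a draw from $\varphi_\mu$. Replace each entry 0 by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, obtained by rejection from $\varphi_0$. A fair bit then becomes $N(0,1)$ up to total variation
$$\int(\varphi_\mu-2\varphi_0)_+\le P\{N(0,1)>(\log2)/\mu-\mu/2\},$$
which is negligible. We may therefore treat each block as
$$Y=\mu\,1_Je_{i_0}^T+Z'.$$
Here $Z'$ is a standard Gaussian matrix, $1_J$ is the indicator of the planted rows, and $e_{i_0}$ is the unit vector of the unknown planted column. Under the null hypothesis $J=\varnothing$.

*Rotation.* Treat the blocks independently. Draw $(z,v)^{(l)}$, $l\le N$, i.i.d. from $Q$. Given these, draw $\zeta_{il}$, $i,l\le N$, independently, with $\zeta_{il}$ following the distribution of $\zeta$ given $(z,v)^{(l)}$.

The matrix $\Xi=(\zeta_{il})$ has conditionally independent, centered entries in $[-1,1]$. For unit vectors $u,u'$, Hoeffding's inequality gives $P(u^T\Xi u'>4\sqrt N)\le e^{-8N}$. A union bound over two $1/4$-nets, each of size at most $9^N$, shows that $\|\Xi\|\le8\sqrt N$ except with probability $e^{-3N}$. On this event put $O=\Xi/(8\sqrt N)$ and
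$$W=YO+Z''(I-O^TO)^{1/2},$$
where $Z''$ is a fresh standard Gaussian matrix.

Given all the draws from $Q$, the rows of the noise in $W$ are independent with covariance $O^TO+(I-O^TO)=I$. Hence
$$W_{jl}=\theta\,\zeta_{i_0l}\,I[j\in J]+Z_{jl},$$
with independent standard normal $Z_{jl}$. Whatever $i_0$ is, the pairs $((z,v)^{(l)},\zeta_{i_0l})$ are i.i.d. as under $Q$.

The signs of the $l$th column of $W$, together with $z^{(l)}/B$ and $v^{(l)}$, thus form an observation from (5). These observations are independent, and Lemma 2 gives $\mathcal R(\varepsilon)\ge r(Q)$. $\square$

For query procedures we use the hidden direction construction of Diakonikolas, Kane and Stewart (2017) and the averaging argument of Feldman et al. (2017).

PROOF OF PROPOSITION 2(ii). Fix an $m$-balanced $Q$ with $E\ell<\varepsilon$. Put $\sigma=B$ if $m=1$, and $\sigma=(z_2-z_1^2)^{1/2}\le B$ if $m=2$. Let $\sigma_n=1/\log\log n$. Set $\zeta=(\xi-z_1)/\sigma$ if $\sigma\ge\sigma_n$, and otherwise let $\zeta$ be an independent fair sign. Then $|\zeta|=O(\log\log n)$, and its first $m$ moments given $(z,v)$ are those of $N(0,1)$.

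Choose $a'\in(1/(m+1),a)$, and put $\kappa=\lfloor n^{a'}\rfloor$ and $\eta=(\log n)^{-2}$. For $J\subset\{3,\dots,K\}$ of size $\kappa$, let $e_J=1_J/\sqrt\kappa$. Under $P_J$, let $Z\in\Re^{K-2}$ be standard Gaussian on the orthogonal complement of $e_J$, with
$$e_J^TZ=(1-\eta^2)^{1/2}\zeta+\eta Z_0$$
for an independent standard normal $Z_0$. Under $P_0$, let $Z$ be standard Gaussian and independent of $(z,v)$. In both cases put $x_2=z_1/B$ and $x_j=\sigma Z_j/(B\log n)$. Every rule has risk at least $r(Q)$ under $P_0$.

Take $\tilde\beta=(1-\sigma_n^{1/2})B\,(1,\ e_J\log n)$. It satisfies the norm bounds in (P3), and $\tilde x^T\tilde\beta\to\xi$ in probability under $P_J$. Outside a negligible event, (P1) holds and
$$|\tilde x^T\tilde\beta|\le(1-\sigma_n^{1/2})(B+\sigma_n+B/\log n)\le B.$$
As before, $P_J$ is at negligible distance from a member of $\mathcal P_n(\varepsilon)$.

The likelihood ratio of $(z,v,Z)$ has the orthonormal Hermite expansion
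$$L_J=1+\sum_{j>m}c_j(z,v)\,{\rm He}_j(e_J^TZ).$$
The ratio of $N(t,\eta^2)$ to $N(0,1)$ has second moment at most $\eta^{-1}e^{t^2}$. By convexity, $\sum_jc_j^2\le n^{o(1)}$. Therefore
$$E_0(L_J-1)(L_{J'}-1)=\sum_{j>m}E(c_j^2)\,(e_J^Te_{J'})^j\le n^{o(1)}(|J\cap J'|/\kappa)^{m+1}.$$

Fix a query $q$, extended boundedly outside the cube. Let $\pi$ be the fraction of sets $J$ with $E_Jq-E_0q>n^{-1/2}/2$. If $\pi>0$, average over these sets and apply the Cauchy–Schwarz inequality to get
$$\frac1{4n}\le n^{o(1)}\Bigl\{\Bigl(\frac{\log n}{\kappa}\Bigr)^{m+1}+\pi^{-2}P(|J\cap J'|>\log n)\Bigr\},$$
where $J,J'$ are independent and uniform. The first term contributes $o(1/n)$. The probability is at most $\{\kappa^2/(K-2)\}^{\log n}$. So $\pi$ is negligible, uniformly in $q$, and the same holds for $-q$.

Run the procedure with the answers $E_0q$, and count the loss of its final rule as one more query. By a union bound and averaging, there is a $J$ for which all these answers are admissible with probability $1-o(1)$ over the randomization. For this $J$, answer $E_0q$ whenever that is admissible, and truthfully otherwise. The resulting risk is at least $r(Q)-o(1)$. Proposition 1 supplies the upper bound. $\square$

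6.3. *Evaluation of the variational problem.* We return to the classification error. Write $A_s=I[x_1+s>0]$, and define the events
$$\mathsf D=\{A_{z_1}\ne A_\xi\},\qquad\mathsf M=\{y\ne A_\xi\}.$$
Let $p_{\mathsf D}$ and $p_{\mathsf M}$ be their probabilities given $(z,\xi)$. For admissible $Q$ we have $Q(\mathsf M)\le\varepsilon$ and $r(Q)\le\varepsilon+Q(\mathsf D)$.

For any bounded weight $h(z,x_1)\ge0$, condition (1) gives $E\{h\,(y-A_{z_1})(\xi-z_1)\}=0$. Writing $y-A_{z_1}=(A_\xi-A_{z_1})+(y-A_\xi)$, we obtain
$$E\{h\,|\xi-z_1|\,(I_{\mathsf D}-I_{\mathsf M})\}\le0. \tag{6}$$

PROOF OF PROPOSITION 3(i). Take $h=1$ in (6). Since $p_{\mathsf D}\le S|\xi-z_1|$, we get $Q(\mathsf D)^2\le Ep_{\mathsf D}^2\le2SB\varepsilon$. This is the upper bound.

For the lower bound, put $\delta=\min\{(B\varepsilon/(2S))^{1/2},1/(2S)\}<B$. Let $\xi$ be symmetric, with $|\xi|=\delta$ with probability $B/(B+\delta)$, and $|\xi|=B$ otherwise. Independently, let $x_1$ have density $S$ on $(-\delta,\delta)$, with the remaining mass uniform on $1/2<|x_1|\le1$.

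For $|x_1|>1/2$, put $y=I[x_1>0]$. For $|x_1|<\delta$, put $y=I[\xi>0]$ if $|\xi|=\delta$, and $y=I[\xi<0]$ otherwise. Then $E(\xi|v)=0$ and $|\xi|$ is independent of $v$. So $Q$ is 1- and 2-balanced with constant $z$. Finally, $Q(\mathsf M)=2S\delta^2/(B+\delta)\le\varepsilon$ and $r(Q)=S\delta$. $\square$

Scenario II requires a weight that acts on all scales. Put $u(t)=2^{-t^2/2}$ and $u_1=u(1)$. Define the decreasing function $w$ by
$$w(u(t))=1/u(t-1),\qquad t\ge1,$$
and set $w=0$ beyond $u_1$. Note that $uw(u)\le1$.

LEMMA 3. *Let $T\ge1$, $w_0(u)=w(u)I[u>u(T+1)]$ and $\lambda=(T+1+1/\log2)2^{-T-1/2}$. For $0\le\Delta\le u_1$,*
$$\Delta\int_0^\Delta w_0-2\int_0^\infty(\Delta w_0-1)_+\ \ge\ \lambda\{\Delta-u(T)\}.$$

PROOF. Let $W(s)=\int_0^sw$. Substitution gives $W(u(t))=\sqrt2\,(t+1/\log2)2^{-t}$. Thus $\lambda=W(u(T+1))$, and
$$2u(t)W(u(t+1))-2u(t+1)=u(t)W(u(t)). \tag{7}$$
If $\Delta<u(T)$, then $\Delta w_0\le1$, and the left side of the claim is nonnegative.

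Otherwise $\Delta=u(t)$ with $1\le t\le T$, and $\Delta w>1$ exactly below $u(t+1)$. The left side equals
$$\Delta\{W(\Delta)-\lambda\}-2\Delta\{W(u(t+1))-\lambda\}+2\{u(t+1)-u(T+1)\}.$$
By (7), this is $\lambda\Delta-2u(T+1)$. Finally, $\lambda u(T)=(T+1+1/\log2)\,u(T+1)\ge2u(T+1)$. $\square$

PROOF OF PROPOSITION 3(ii). Put $\varepsilon'=u(T)=\varepsilon^{1/m}$. All densities in $\mathcal F$ lie between two positive constants, so $p_{\mathsf D}$ has the order of $|\xi-z_1|$. Taking $h=1$ in (6) gives
$$E(\xi-z_1)^2\le C\varepsilon. \tag{8}$$

*A scale for the upper bound.* Let $b_0=\min(1/\Lambda,1-B)$. We first find $b=b(z)\le b_0$, bounded away from zero for fixed $\varepsilon$, such that
$$\varepsilon'Eb\le C\varepsilon,\qquad E\bigl\{|\xi-z_1|\,I[|\xi-z_1|>u_1b]\bigr\}\le C\varepsilon. \tag{9}$$
For $m=1$, take $b=b_0$ and use (8).

For $m=2$, put $\sigma^2=z_2-z_1^2+\varepsilon$ and $b=\min(b_0,4\sigma)$. Then (8) gives the first bound in (9), and also the second on the event $b=b_0$.

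Let $\mathsf G=\{|x_1+z_1|>\sqrt2\sigma\}$. On $\mathsf G$, condition (1) and Chebyshev's inequality give $Q(\mathsf D|z,v)\le1/2$. If $y\ne A_{z_1}$ and $\mathsf D$ fails, then $\mathsf M$ occurs. Hence $Q(\mathsf G,\ y\ne A_{z_1})\le2\varepsilon$, and so $Q(\mathsf G\cap\mathsf D)\le3\varepsilon$. The lower bound on the density now gives
$$E(|\xi-z_1|-\sqrt2\sigma)_+\le C\varepsilon.$$
Since $4u_1\sigma=2\sqrt2\sigma$, this proves (9).

*The upper bound.* Put $U=|x_1+z_1|/b$ and $\Delta=|\xi-z_1|/b$. Use (6) with
$$h=b^{-1}\{2+w_0(U)\}I[U\le u_1].$$
Given $(z,\xi)$, let $f$ be the density of $(x_1+z_1)/b$, and put $f_0=f(0)\le Cb$. The function $\log f$ is 1-Lipschitz on $[-1,1]$. For $U\le u_1$ we therefore have $|f-f_0|\le2Uf$, which implies $w_0|f-f_0|\le2f$ and $f_0\le3f$.

Suppose $\Delta\le u_1$. The event $\mathsf D$ corresponds to an interval of length $\Delta$ ending at $0$. Its conditional contribution to (6) is at least $f_0\Delta\int_0^\Delta w_0$. Using $\Delta w_0\le1+(\Delta w_0-1)_+$, we see that the contribution subtracted for $\mathsf M$ is at most
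$$7p_{\mathsf M}+2f_0\int_0^\infty(\Delta w_0-1)_+.$$
Also $p_{\mathsf D}\le2f_0\Delta$. By Lemma 3, the conditional expectation in (6) is at least
$$\lambda(p_{\mathsf D}/2-Cb\varepsilon')-7p_{\mathsf M}.$$

If $\Delta>u_1$, both $p_{\mathsf D}$ and the absolute value of that conditional expectation are at most $C|\xi-z_1|$, because $w$ is integrable.

Combining the two cases with (9) and $\lambda<2$ gives $\lambda Q(\mathsf D)\le C\varepsilon$. Since $\lambda\ge T2^{-T-1/2}$, the upper bound follows.

*The lower bound.* Put
$$H=\lfloor T\rfloor-2,\qquad\nu=\frac{\varepsilon'}{2H},\qquad B'=\frac{B\varepsilon}{2\varepsilon'},\qquad b_j=2^{-j(j+1)/2}.$$
Let $\nu_0=\nu$ and $\nu_j=2^{j-1}\nu$, so that $\nu_j=\sum_{i<j}\nu_i$ for $j\ge1$. Let $\xi$ be symmetric, with $|\xi|=B'b_j$ with probability $\nu_j/b_j$ for $0\le j\le H$, and $\xi=0$ otherwise. These probabilities sum to at most $2^{H(H+3)/2}\nu\le1$. Let $x_1$ be independent and uniform.

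When $|x_1|<B'$, let $j$ be the largest index not exceeding $H$ with $|x_1|<B'b_j$. If $j\ge1$, put
$$y=I[\xi>0]\ \text{ when }|\xi|=B'b_j,\qquad y=I[\xi<0]\ \text{ when }|\xi|>B'b_j.$$
In all remaining cases, put $y=I[x_1>0]$.

For $j\ge1$ we have $E(\xi y|x_1)=B'(\nu_j-\sum_{i<j}\nu_i)/2=0$. For other $x_1$ this expectation vanishes by symmetry. So the distribution, call it $Q'$, is 1-balanced with $z=0$. Moreover,
$$Q'(\mathsf M)\le B'\nu+\sum_{j=1}^HB'b_j\frac{\nu_j}{b_{j-1}}=B'\nu(1+H/2)\le\varepsilon/2.$$
For $|x_1|<B'b_H$, each label has conditional probability at least $\nu_H/(2b_H)$. Hence
$$r(Q')\ge B'\nu_H/2\ge B\varepsilon\,2^T/(128T).$$
This settles $m=1$.

For $m=2$ we also equalize second moments. Let $E'$ denote expectation under $Q'$, and put $g=\varepsilon/2$ and $z_2=(1-g)E'\xi^2+gB^2$. Then $B'^2\le z_2<B^2$.

With probability $1-g$, draw from $Q'$. Otherwise let $x_1$ be uniform, choose the label $y'$ with probability
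$$\frac{(1-g)\,E'\{(z_2-\xi^2)I[y=y']\,|\,x_1\}}{g(B^2-z_2)},$$
and let $\xi=\pm B$ with an independent fair sign. The two label probabilities are nonnegative and sum to one.

The resulting $Q$ satisfies $E(\xi|v)=0$ and $E(\xi^2|v)=z_2$. It has $Q(\mathsf M)\le\varepsilon$ and $r(Q)\ge(1-g)r(Q')$. $\square$

6.4. *Other levels of sparsity.* The two halves of the next proof adapt ideas of Kalai et al. (2008) and Daniely (2016), respectively.

PROOF OF PROPOSITION 4. Put $m=\lceil1/a\rceil-1$, so that $ma<1$ and $1/m\le2a$. Jackson's theorem in $L_1$ [DeVore and Lorentz (1993), Chapter 7] gives a polynomial $q$ of degree at most $m$ with
$$\int_{-2B}^{2B}|q(u)-I[u>0]|\,du\le CB/m.$$

Let $Q$ be admissible for $V_m(\varepsilon)$. Draw $\xi'$ from the distribution of $\xi$ given $z$, conditionally independently of $(\xi,v)$. Then
$$r(Q)\le Q(y\ne A_{\xi'})\le\varepsilon+E\{(1-2y)(A_{\xi'}-A_\xi)I[|x_1|\le B]\}.$$
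Replacing each $A_s$ by $q(x_1+s)$ changes the last expectation by at most $2CSB/m$, and makes it zero by (1). Proposition 1 gives the upper bound.

For the lower bound, take (X) with $N=\lfloor\sqrt k\rfloor$ and $t=\lfloor4/a\rfloor+1\le5/a$. Since $at/4>1$, enough pairs are available for Lemma 2. From $(I,\chi)$, form $\tilde x$ by putting independent fair signs in the positions of $I$ and zeros elsewhere. Let $x_1$ be independent and uniform.

Under the alternative, take $\tilde\beta=(B/t)e$ on the first $N$ positions. Then $s=\tilde x^T\tilde\beta=B(2W-t)/t$, where $W$ is binomial$(t,1/2)$. The sign $\chi'=\chi\prod_{j\in I}\tilde x_j$ has conditional mean $(-1)^{t-W}/2$.

The function $c(x_1)=E\{(-1)^{t-W}(2A_s-1)|x_1\}$ does not depend on $e$. Define $y$ by $2y-1=\chi'\operatorname{sign}c(x_1)$, with $\operatorname{sign}0=1$.

For $1\le i\le t$, the values of $x_1$ with $A_s=I[W\ge i]$ form an interval of length $2B/t$. On this interval $|c(x_1)|=2^{1-t}\binom{t-1}{i-1}$. Hence $E|c(x_1)|=B/t$, and (P3) holds with $\varepsilon=1/2-B/(4t)$.

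Under the null hypothesis, $y$ is a fair coin independent of $x$. Lemma 2 gives $\mathcal R(\varepsilon)-\varepsilon\ge B/(4t)\ge Ba/20$. $\square$

**7. Discussion.** A Markov chain with an efficiently computed start and polynomial cost per step, stopped after polynomially many steps, is a polynomial-time procedure. Under (PC) and for $a>1/2$, its worst-case error is therefore at least $V_1(\varepsilon)$, while the Gibbs posterior has error at most $\varepsilon$. Whenever $V_1(\varepsilon)>\varepsilon$, no such chain approximates that posterior throughout $\mathcal P_n(\varepsilon)$. The same risk bound applies to variational approximations and to any efficient way of averaging the sampled rules.

These statements concern the worst case, and a chain may do well on a particular data set. Balanced distributions show where trouble arises: a few observations with large scores cancel the evidence of many with small scores. Proposition 3 shows that randomizing one variable removes most of the resulting loss, although not all of it.

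Some questions remain open. For $1/3<a<1/2$, the risk $V_2$ is attained in polynomial time, but its optimality is proved only among statistical query procedures. For $a<1/3$ we have the upper bounds $V_m$ and the order in Proposition 4, but no exact formula. In that range, higher moments of $\tilde x$ alone may reveal the relevant variables, so $V_m$ need not be the final answer.
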